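# ON THE FAILURE OF UNIFORM CONSISTENCY FOR CROSS-VALIDATION CRITERIA OF LOW ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Each of $M$ given densities is scored on a validation sample of size $n$ by a U-statistic of order $k$. The losses are bounded but otherwise arbitrary, and may be designed for the list at hand. Let $M\to\infty$ at most polynomially in $n$. We prove that such scores can rank the densities in an $L_1$-consistent manner, uniformly over all lists and all true densities, if and only if $k$ is at least of the order of $\log M$. If $k=o(\log M)$, there are lists on which every criterion, for some true density, prefers a candidate with error near 2 to one with error near 0. If $k=o(\sqrt{\log M})$, even the best-scoring candidate can have error near 2.

KEYWORDS AND PHRASES. Density estimation, cross-validation, uniform consistency, U-statistic, scoring rule, minimum distance estimate, total variation.

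2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07; secondary 62G20, 62G35.

## Introduction.

This note determines how elaborate a cross-validation criterion must be before it can be trusted to compare densities in $L_1$. We are given a list of densities $g_1,\ldots,g_M$ on the line, typically estimates built from earlier data, and a fresh i.i.d. sample $X_1,\ldots,X_n$ with unknown density $f$. A *criterion of order $k$* attaches to each $g_i$ a bounded symmetric measurable loss $\ell_i:\mathbb R^k\to\mathbb R$ and the score

$$S_i=\binom nk^{-1}\sum_{r_1<\cdots<r_k}\ell_i(X_{r_1},\ldots,X_{r_k}) .$$

We say that $g_j$ is *preferred* to $g_i$ if $S_j<S_i$, or if $S_j=S_i$ and $j<i$. The *selected* density is the one preferred to all others. The losses may depend upon $n$ and upon the entire list. By symmetrization, a criterion of order $k$ is also of every order between $k$ and $n$.

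The hold-out form of least squares cross-validation (Rudemo, 1982; Bowman, 1984) has order one, with

$$\ell_i(x)=\int g_i^2-2g_i(x) .$$

So do the likelihood criterion and all other scoring rules, when they are bounded. Criteria that are quadratic in the empirical characteristic function $\varphi_n$ have order two. An example is $\int|\varphi_n-\varphi_{g_i}|^2\,d\nu$, where $\varphi_{g_i}$ is the characteristic function of $g_i$ and $\nu$ is a finite measure. Any bounded discrepancy that is computed on batches of $k$ observations and averaged over all batches has order $k$. Apart from boundedness, these are the symmetric unbiased estimates of all risks that can be estimated without bias from $k$ observations (Halmos, 1946).

The following earlier results lead to our question:

A. Likelihood cross-validation of the kernel estimate can fail because of the tails of $f$ (Schuster and Gregory, 1981). Least squares cross-validation can fail because of its peaks (Devroye, 1989).

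B. Devroye (1994) showed that peaks also defeat the selector of Chiu (1991), which is built from $|\varphi_n|^2$. He argued that the defect is shared by most $L_2$-based methods, and asked whether one should first test whether $\int f^2$ is finite.

C. The minimum distance score of Yatracos (1985) is safe for all lists and all $f$. If it prefers $g_j$ to $g_i$, then the $L_1$ error of $g_j$ is at most three times that of $g_i$, plus a random term of the order of $\sqrt{(\log M)/n}$ (Devroye and Lugosi, 2001). Bousquet, Kane and Moran (2019) proved that three is the best factor for selection, and Kale, Shaeiri and Talwar (2026) discuss fast algorithms. The Yatracos score is a maximum over many tests. The methods of Birgé (2006) and Baraud, Birgé and Sart (2017) also rest upon pairwise tests.

D. In parametric models, He and Simpson (1993) showed that locally linear estimates become more sensitive to contamination as the dimension grows, while minimum distance estimates do not. Aiyer, Mansour, Moran and Shao (2026) showed that the likelihood score does not compare distributions in total variation to within any constant factor.

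One may hope that the trouble lies with particular losses, and that a better loss, or a criterion of order two or three, would be as safe as the minimum distance score. We show that this is impossible, and that the order needed for safe comparisons is $\log M$, up to a constant factor. All densities in our counterexamples are step functions on $[0,1]$, so knowing that $\int f^2<\infty$ does not help.

## An inequality for U-statistics.

We will arrange the candidates along a stationary random walk. To a step from $i$ to $j$ we attach a density $f_{ij}$ that is close to $g_i$ and far from $g_j$. A good criterion should make the score rise along every step. But if $k$ observations cannot tell a step into $i$ from a step out of $i$, the average rise is zero. Theorem 1 shows that it is enough for this balance to hold outside an exponentially small set. The use of polynomial interpolation to absorb exponentially small errors is familiar in complexity theory (see, e.g., Razborov and Sherstov, 2010).

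Let $\mathcal C$ and $\mathcal Z$ be finite sets, and put $b=|\mathcal Z|$. Cut $[0,1]$ into equal cells labeled by the pairs $\omega=(c,z)\in\mathcal C\times\mathcal Z$, and identify a probability vector on $\mathcal C\times\mathcal Z$ with its histogram density. Let $(I,J)$ be a random pair in which $I$ and $J$ are each uniform on $\{1,\ldots,M\}$, where $M\ge2$. Call $(i,j)$ an *edge* if $\mathbb P\{I=i,J=j\}>0$, and let $w$ be the smallest probability of an edge. Each edge carries a probability vector $f_{ij}$ under which $c$ is uniform on $\mathcal C$.

THEOREM 1. *Let $k\ge1$ and $0<\delta\le1$. Assume the following.*

*(i) There is a set $B\subseteq\mathcal C^k$ with $|B|\le\tau|\mathcal C|^k$ such that for every $i$,*

$$\mathbb E\Big\{\prod_{r=1}^k f_{IJ}(c_r,z_r)\,\Big|\,J=i\Big\}=\mathbb E\Big\{\prod_{r=1}^k f_{IJ}(c_r,z_r)\,\Big|\,I=i\Big\}$$

*for all $(c_1,\ldots,c_k)\notin B$ and all $z_1,\ldots,z_k$.*

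*(ii) If $I'$ is an independent copy of $I$, then $\mathbb E|\psi(I)-\psi(I')|\le R\,\mathbb E|\psi(I)-\psi(J)|$ for every real function $\psi$.*

*(iii) $\tau R\,(30b/\delta)^k\le1/2$.*

*Then for any losses $\ell_1,\ldots,\ell_M$ of order $k$, there are an edge $(i,j)$ with $i\neq j$ and a step density $f$ on $[0,1]$ with $\int|f-f_{ij}|\le2\delta$ such that, for samples of any size $n\ge k$ from $f$,*

$$\mathbb P\{g_j\text{ is preferred to }g_i\}\ge1-e^{-\lfloor n/k\rfloor\gamma^2/2},\qquad\text{where }\gamma=\frac w4\Big(\frac\delta{30}\Big)^k .$$

P­ROOF. Throughout, $h,h_1,\ldots,h_k$ denote step densities on $[0,1]$. Define

$$T_{ij}(h_1,\ldots,h_k)=\int(\ell_j-\ell_i)\,h_1\otimes\cdots\otimes h_k ,\qquad p_{ij}(h)=T_{ij}(h,\ldots,h) ,$$

$$\Gamma=\sup_{h_1,\ldots,h_k}\mathbb E|T_{IJ}(h_1,\ldots,h_k)|<\infty .$$

Thus $p_{ij}(h)$ is the mean of $S_j-S_i$ when the sample has density $h$. By Lebesgue's differentiation theorem, $|\ell_j-\ell_i|\le\Gamma/w$ almost everywhere on $[0,1]^k$ for every edge $(i,j)$.

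If $\Gamma=0$, the scores are tied almost surely along every edge. By (ii), $\mathbb P\{I\ne J\}>0$. Since $\mathbb EI=\mathbb EJ$, some edge has $j<i$, and we may take $f=f_{ij}$. Assume from now on that $\Gamma>0$. Put $A=(30/\delta)^k$ and

$$P_{ij}(t,h)=p_{ij}\big((1-t)f_{ij}+th\big),\qquad 0\le t\le1 .$$

We first show that $P_{IJ}(t,h)$ has a small mean. Let $e_\omega$ be the uniform density on the cell $\omega$, and set $h_\omega=(1-t)e_\omega+th$. Then

$$(1-t)f_{ij}+th=\sum_\omega f_{ij}(\omega)h_\omega .$$

For $\boldsymbol\omega=(\omega_1,\ldots,\omega_k)$, let

$$\psi_{\boldsymbol\omega}(i)=\int\Big(\ell_i-\frac1M\sum_{j=1}^M\ell_j\Big)\,h_{\omega_1}\otimes\cdots\otimes h_{\omega_k} ,$$

and let $d_i(\boldsymbol\omega)$ be the left side minus the right side in (i). By multilinearity,

$$\mathbb EP_{IJ}(t,h)=\sum_{\boldsymbol\omega}\mathbb E\Big\{\big(\psi_{\boldsymbol\omega}(J)-\psi_{\boldsymbol\omega}(I)\big)\prod_{r=1}^kf_{IJ}(\omega_r)\Big\}=\sum_{\boldsymbol\omega}\frac1M\sum_{i=1}^Md_i(\boldsymbol\omega)\psi_{\boldsymbol\omega}(i) .$$

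Only those $\boldsymbol\omega$ with $(c_1,\ldots,c_k)\in B$ contribute, and there are at most $\tau|\mathcal C|^kb^k$ of them. As $0\le f_{ij}(\omega)\le1/|\mathcal C|$, we have $|d_i(\boldsymbol\omega)|\le|\mathcal C|^{-k}$. Since $\psi_{\boldsymbol\omega}(I)$ has mean zero, (ii) gives

$$\mathbb E|\psi_{\boldsymbol\omega}(I)|\le\mathbb E|\psi_{\boldsymbol\omega}(I)-\psi_{\boldsymbol\omega}(I')|\le R\Gamma .$$

Therefore, by (iii),

$$\mathbb EP_{IJ}(t,h)\le\tau b^kR\Gamma\le\frac{\Gamma}{2A} .\tag{1}$$

Next, we bound $\Gamma$ in terms of

$$\Gamma_0=\sup_{0\le t\le\delta,\;h}\mathbb E|P_{IJ}(t,h)| .$$

The function $P_{ij}(\cdot,h)$ is a polynomial of degree at most $k$. Lagrange interpolation at the points $t_r=r\delta/k$ gives $p_{ij}(h)=\sum_{r=0}^k\lambda_rP_{ij}(t_r,h)$, where

$$\sum_{r=0}^k|\lambda_r|=\sum_{r=0}^k\prod_{s\ne r}\frac{1-t_s}{|t_r-t_s|}\le\sum_{r=0}^k\frac{(k/\delta)^k}{r!\,(k-r)!}\le\Big(\frac{2e}\delta\Big)^k .$$

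Hence $\mathbb E|p_{IJ}(h)|\le(2e/\delta)^k\Gamma_0$ for all $h$. The polarization identity reads

$$T_{ij}(h_1,\ldots,h_k)=\frac1{k!}\sum_{\emptyset\ne Q\subseteq\{1,\ldots,k\}}(-1)^{k-|Q|}\,|Q|^k\,p_{ij}\Big(\frac1{|Q|}\sum_{r\in Q}h_r\Big) .$$

The absolute values of its coefficients add up to at most $2^kk^k/k!\le(2e)^k$. Thus $\Gamma\le(4e^2/\delta)^k\Gamma_0$. Since $4e^2<30$,

$$\Gamma_0>\Gamma/A .\tag{2}$$

Suppose that $P_{ij}(t,h)\ge-\Gamma/(4A)$ for all edges, all $t\le\delta$ and all $h$. Then $|P_{ij}(t,h)|\le P_{ij}(t,h)+\Gamma/(2A)$, and (1) yields $\Gamma_0\le\Gamma/A$, contradicting (2). So there are an edge $(i,j)$, necessarily with $i\ne j$, and a density $f=(1-t)f_{ij}+th$ with $t\le\delta$, such that

$$p_{ij}(f)<-\frac{\Gamma}{4A} .$$

Clearly, $\int|f-f_{ij}|\le2\delta$. Finally, a U-statistic $U$ of order $k$ whose kernel takes values in $[-a,a]$ satisfies

$$\mathbb P\{U-\mathbb EU\ge u\}\le e^{-\lfloor n/k\rfloor u^2/(2a^2)},\qquad u>0$$

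(Hoeffding, 1963). Apply this to $U=S_j-S_i$ with $a=\Gamma/w$ and $u=\Gamma/(4A)$. □

## The main result.

Parts A and B below give lists that defeat all criteria of order $k$. Part C is the converse.

THEOREM 2. *For every $0<\epsilon<1$ there is a finite constant $C(\epsilon)$ such that parts A and B hold for all $k\ge1$.*

*A. There is a list of $M$ histograms on $[0,1]$, with $\log M\le C(\epsilon)k$, that has the following property. For every $n\ge k$ and every criterion of order $k$, there are indices $i,j$ and a step density $f$ with*

$$\int|g_i-f|\le\epsilon,\qquad\int|g_j-f|\ge2-\epsilon ,$$

*such that $g_j$ is preferred to $g_i$ with probability at least $1-\exp(-\lfloor n/k\rfloor/(2M^6))$.*

*B. There is a list of $M$ histograms on $[0,1]$, with $\log M\le C(\epsilon)k^2$, that has the following property. For every $n\ge k$ and every criterion of order $k$, there is a step density $f$ with $\min_i\int|g_i-f|\le\epsilon$, such that the selected density has $L_1$ error at least $2-\epsilon$ with probability at least $1-\exp(-\lfloor n/k\rfloor/(2M^6))$.*

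*C. For every list of $M\ge2$ densities and every even $k$ with $2\le k\le n$, there is a criterion of order $k$ such that, for all $f$, whenever $g_j$ is preferred to $g_i$,*

$$\int|g_j-f|\le\big(2+M^{2/k}\big)\Big(\int|g_i-f|+\Delta+\frac{9k^{3/2}}{\sqrt n}\Big) .$$

*Here $\Delta$ is a random variable that does not depend upon $i$ or $j$, and $\mathbb P\{\Delta>u\}\le M^2e^{-nu^2/2}$ for $u>0$.*

Consider a sequence of lists, indexed by $n$. We call a sequence of criteria *uniformly consistent for ranking* if the following holds. Whenever the $n$-th sample has density $f_n$, and members $g^{(n)}$ and $\tilde g^{(n)}$ of the $n$-th list satisfy

$$\int|g^{(n)}-f_n|\to0,\qquad\liminf_{n\to\infty}\int|\tilde g^{(n)}-f_n|>0 ,$$

the probability that $g^{(n)}$ is preferred to $\tilde g^{(n)}$ tends to one.

COROLLARY. *Let $M_n\to\infty$, $\log M_n=O(\log n)$ and $1\le k_n\le n$. Every sequence of lists of at most $M_n$ densities admits criteria of order $k_n$ that are uniformly consistent for ranking if and only if*

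$$\liminf_{n\to\infty}\frac{k_n}{\log M_n}>0 .$$

*If $k_n=o(\sqrt{\log M_n})$, there are lists of at most $M_n$ densities such that, for any criteria of order $k_n$ and some densities $f_n$, the smallest $L_1$ error in the list tends to 0, while the error of the selected density tends to 2 in probability.*

AN EXAMPLE. Take $k_n=2$, and let $M_n\to\infty$ as slowly as we please. Then no bounded scoring rule and no bounded quadratic functional of $\varphi_n$ gives uniformly consistent selection, even if it is tailored to the list. Mixing each $g_i$ with a fraction $\epsilon$ of the uniform density changes its error by at most $2\epsilon$. The candidates may thus be taken bounded away from zero on $[0,1]$, so the likelihood criterion is covered as well.

LISTS OF TWO. In the classical criteria, the loss attached to a density does not depend upon its competitors. By part A, such a criterion already fails when it has to choose between two histograms.

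SCOPE. Our lists are built for the purpose and are not families of kernel estimates. The candidates are independent of the validation sample, so we make no claim about leave-one-out or plug-in bandwidths. In the Corollary, the bad density changes with $n$. In parts A and B it depends upon the losses but not otherwise upon $n$, so for fixed losses the wrong choice is made almost surely for all large $n$.

AN OPEN PROBLEM. For ranking, the critical order is $\log M$. For selection alone, Theorem 2 only places it between $\sqrt{\log M}$ and $\log M$, and we do not know its exact value.

PROOF OF PART A. Put $L=\lceil8/\epsilon\rceil\ge9$, $\delta=1/L$ and $D=2Lk$. Let $q$ be a prime with $L\le q\le2L$, and let $\mathbb F$ be the field with $q$ elements. Set

$$\mathcal C=\mathbb F^D,\qquad\mathcal Z=\mathbb Z_L\times\mathbb F^{L-1} ,$$

so that $b\le q^L$. An element of $\mathcal Z$ consists of a *label* and a *word*.

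The candidates are indexed by $x=(t,A_0,\ldots,A_{L-1})$, where $t\in\mathbb Z_L$ and $A_r$ is an $r\times D$ matrix over $\mathbb F$. The matrix $A_0$ is empty. Thus

$$M=Lq^{DL(L-1)/2},\qquad\log M\le kL^3\log(2L) .$$

To draw from $g_x$, take $c$ uniform on $\mathcal C$ and, independently, $r$ uniform on $\{0,\ldots,L-1\}$. The label is $t+r$, and the word is uniform among those that begin with $A_rc$.

A step leads from $x$ to $y=(t+1,A_0',\ldots,A'_{L-1})$. Here $A'_{r-1}$ is $A_r$ with its last row deleted, for $1\le r\le L-1$, and $A'_{L-1}$ is a new uniform random matrix. Let $I$ be uniform, and let $J$ be obtained from $I$ by one step. Then $J$ is uniform, and given $J$, the deleted rows are independent and uniform.

Let $f_{xy}$ agree with $g_x$, except that on the label $t$ the word equals $A'_{L-1}c$. Then

$$\int|f_{xy}-g_x|\le\frac2L .$$

For any $c$ and any label, the word is uniform on one set under $g_x$ and on another under $g_y$. The sizes of these two sets differ by a factor of at least $q$. Hence

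$$\int|g_x-g_y|\ge2-\frac2L .$$

We verify the conditions of Theorem 1. Let $B$ consist of the linearly dependent $k$-tuples, so that we may take $\tau=q^{k-D}$. Fix $(c_1,\ldots,c_k)\notin B$. If $\rho$ is a uniform random row, then $\rho c_1,\ldots,\rho c_k$ are independent and uniform on $\mathbb F$.

Given $I=x$, the words $A'_{L-1}c_1,\ldots,A'_{L-1}c_k$ are therefore independent and uniform. The right side in (i) factors, and equals $\prod_sg_x(c_s,z_s)$. Given $J=y$, the products of the deleted rows with $c_1,\ldots,c_k$ are all independent and uniform. Averaging over them replaces each prefix $A_rc_s$ by $A'_{r-1}c_s$, so the left side equals $\prod_sg_y(c_s,z_s)$. At a common index the two sides agree, which is (i).

After $L$ or more steps, the matrices are uniform and independent of their initial values. After a number of steps that is uniform on $\{L,\ldots,2L-1\}$, the entire state is uniform and independent of $I$. By stationarity and the triangle inequality, (ii) holds with $R=2L$.

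Since $4L\le q^2$ and $30L\le q^3$,

$$\tau R(30bL)^k\le\tfrac12\,q^{k-D+2+k(L+3)}\le\tfrac12 ,$$

which is (iii). Moreover, $w=M^{-1}q^{-(L-1)D}\ge M^{-2}$ and $4(30L)^k\le q^{4k}\le M$, so $\gamma\ge M^{-3}$.

Theorem 1 now provides an edge $(x,y)$ and a density $f$ under which $g_y$ is preferred to $g_x$ with the stated probability. By the triangle inequality, $\int|g_x-f|\le4/L\le\epsilon$ and $\int|g_y-f|\ge2-6/L\ge2-\epsilon$. □

PROOF OF PART B. In the previous list, some candidates are close to each other, so the defeat of one good candidate need not lead to a bad selection. We now make all the candidates far apart. The walk runs on polynomials of low degree, as in the "short code" graph of Barak et al. (2015).

Keep $L$ and $\delta$, and put $m=2L\,4^{L+2}$ and $D=4km$. We begin with a random pair $(W,V)$ in $\mathbb F_2^m\times\mathbb F_2^m$. Let $\pi_r=(1-2^{-r})/2$, and let $N$ be uniform on $\{1,\ldots,L\}$. Given $N=r$, the pairs $(W_s,V_s)$, $1\le s\le m$, are i.i.d., with $W_s$ Bernoulli $(\pi_r)$ and $V_s$ Bernoulli $(1/4)$. If $r<L$, then $W_s$ and $V_s$ are independent. If $r=L$, they are both equal to one with probability $\pi_L/2$, which is possible because $\pi_L/2\le1/4$.

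Given $N=r$, the sum $W_s+V_s$ is Bernoulli $(\pi_{r+1})$ if $r<L$, and Bernoulli $(\pi_1)$ if $r=L$. Hence

$$W+V\ \text{ and }\ W\ \text{ have the same distribution.}\tag{3}$$

Also, $V$ is independent of $N$, and $V$ is independent of $W$ given $N=r<L$. So for every $v$, the conditional distribution of $W$ given $V=v$ is within $L_1$ distance $2/L$ of the distribution of $W$.

The candidates are indexed by the quadratic forms on $\mathbb F_2^D$, that is, by the functions $x(a)=\sum_{r\le s}x_{rs}a_ra_s$. Thus

$$M=2^{D(D+1)/2},\qquad\log M\le16m^2k^2 .$$

Let $\mathcal C=(\mathbb F_2^D)^m$ and $\mathcal Z=\mathbb F_2^m$. For $c=(a^1,\ldots,a^m)$, write $x(c)=(x(a^1),\ldots,x(a^m))$. Let $g_x$ be the distribution of $(c,x(c)+W)$, where $c$ is uniform and independent of $W$.

Let $I$ be uniform, and set $J=I+\alpha\beta$, where $\alpha$ and $\beta$ are uniform linear forms, independent of each other and of $I$. Then $J$ is uniform and independent of $\alpha\beta$. Define $f_{xy}$ like $g_x$, but with $W$ drawn from its conditional distribution given $V=(x+y)(c)$. Again, $\int|f_{xy}-g_x|\le2/L$.

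A $k$-tuple in $\mathcal C^k$ contains $km$ vectors of $\mathbb F_2^D$. Let $B$ consist of the tuples for which these vectors are linearly dependent, and take $\tau=2^{km-D}$. Off $B$, the vectors $(\alpha\beta)(c_1),\ldots,(\alpha\beta)(c_k)$ are independent copies of $V$.

Given $I=x$, we thus observe $z_r=x(c_r)+W^r$, $1\le r\le k$, where the pairs $(W^r,V^r)$ are independent copies of $(W,V)$. Given $J=x$, we observe $z_r=x(c_r)+V^r+W^r$. So (i) follows from (3).

Let $\alpha_1,\ldots,\alpha_D$ be a uniform random basis of the linear forms, and let $\beta_1,\ldots,\beta_D$ be uniform linear forms, with $I$, the basis and the $\beta_r$ all independent. For each basis, $\sum_r\alpha_r\beta_r$ is a linear function of the $\beta_r$ that maps onto the quadratic forms. It is therefore uniform. Adding its terms to $I$ one at a time leads to an independent copy of $I$.

Each intermediate state is uniform and independent of the next increment. Each $\alpha_r$ is uniform among the nonzero forms, so the distribution of $(\alpha_r,\beta_r)$ is bounded by twice that of $(\alpha,\beta)$. Thus (ii) holds with $R=2D$.

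Since $b=2^m\ge30L$,

$$\tau R(30bL)^k\le2^{km-D}\cdot2D\cdot2^{2km}=8km\,2^{-km}\le\tfrac12 ,$$

which is (iii). Also, $w\ge M^{-1}4^{-D}\ge M^{-2}$ and $4(30L)^k\le M$, so $\gamma\ge M^{-3}$.

It remains to separate the candidates. Let $x\ne y$. A nonzero function of degree at most two on $\mathbb F_2^D$ equals one on at least a quarter of the points (MacWilliams and Sloane, 1977, Chapter 13). Consider the statistic

$$\sum_{s=1}^m\mathbf 1_{\{x(a^s)\ne y(a^s)\}}\,(-1)^{z_s+x(a^s)} .$$

Given $N$, its terms are independent and lie in $[-1,1]$. Their means are at least $2^{-L-2}$ under $g_x$, and at most $-2^{-L-2}$ under $g_y$. By Hoeffding's inequality, the sign of the statistic tells $g_x$ from $g_y$ with both error probabilities at most $\exp(-m4^{-L-2}/2)=e^{-L}$. Hence $\int|g_x-g_y|\ge2-4/L$.

By Theorem 1, there are $x$ and $f$ with $\int|g_x-f|\le4/L$ such that, with the stated probability, $g_x$ is not selected. Every other candidate has error at least $2-8/L\ge2-\epsilon$. □

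PROOF OF PART C. We replace the maximum in the Yatracos score by a sum of $k$-th powers, in the spirit of Barvinok (2003). Let $\mathcal S$ be the family of functions $\operatorname{sign}(g_i-g_j)$, $i<j$, so that $|\mathcal S|\le M^2/2$. Define

$$\ell_i(x_1,\ldots,x_k)=\sum_{s\in\mathcal S}\prod_{r=1}^k\Big(s(x_r)-\int sg_i\Big) .$$

Put

$$\bar s=\frac1n\sum_{r=1}^ns(X_r),\qquad\Delta=\max_{s\in\mathcal S}\Big|\bar s-\int sf\Big|,\qquad a=\sqrt{\frac{ek}n} .$$

The tail bound for $\Delta$ follows from Hoeffding's inequality.

Fix $s$ and $i$. Let $U$ be the contribution of $s$ to $S_i$, and let $\mu=\bar s-\int sg_i$. Let $\sigma_r$ be the $r$-th elementary symmetric polynomial in the $n$ numbers $\eta_l=s(X_l)-\bar s$. Then

$$U=\sum_{r=0}^k\binom kr\mu^{k-r}\,\sigma_r\Big/\binom nr .$$

We bound $\sigma_r$ by a standard argument (cf. Gopalan and Yehudayoff, 2020). Since $\sum\eta_l=0$ and $\sum\eta_l^2\le n$, the arithmetic-geometric mean inequality gives, for complex $\zeta$,

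$$\prod_{l=1}^n|1+\zeta\eta_l|^2\le(1+|\zeta|^2)^n .$$

Cauchy's estimate on the circle $|\zeta|^2=r/n$ yields $|\sigma_r|\le(en/r)^{r/2}$. As $\binom nr\ge(n/r)^r$, we get $|\sigma_r|/\binom nr\le a^r$ for $1\le r\le k$. Since $k$ is even,

$$|U-\mu^k|\le(|\mu|+a)^k-\mu^k .$$

If $|\mu|\ge3ka$, this gives $U\ge(2-e^{1/3})\mu^k\ge\mu^k/2$. In all cases,

$$-(4ka)^k\le U\le(|\mu|+a)^k .$$

Suppose now that $S_j\le S_i$, and write $d=\int|g_i-f|$. The last bound shows that $S_i\le(M^2/2)(d+\Delta+a)^k$. For the function $s\in\mathcal S$ that belongs to the pair $i,j$, we have

$$\rho\stackrel{\rm def}=\Big|\bar s-\int sg_j\Big|\ge\int|g_i-g_j|-d-\Delta .$$

Either $\rho<3ka$, or $S_j\ge\rho^k/2-(M^2/2)(4ka)^k$. In both cases, $\rho\le M^{2/k}(d+\Delta+5ka)$. The claim follows because $\int|g_j-f|\le\rho+2d+\Delta$ and $5\sqrt e<9$. □

PROOF OF THE COROLLARY. Suppose that the lower limit is positive. For large $n$, choose an even $k\le\min(k_n,\log M_n)$ such that $k/\log M_n$ stays bounded away from zero. The criterion of part C is then also of order $k_n$. Its factor $2+M_n^{2/k}$ is bounded, and $\Delta+9k^{3/2}/\sqrt n\to0$ in probability, uniformly in $f$. This gives uniform consistency for ranking.

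Otherwise, $k_n=o(\log M_n)$ along a subsequence, and along it also $k_n=o(\log n)$. Let $\epsilon_n\to0$ so slowly that, for large $n$ in the subsequence,

$$C(\epsilon_n)k_n\le\min\Big(\log M_n,\ \frac{\log n}{12}\Big) .$$

The lists of part A then have $M\le M_n$ and $\lfloor n/k_n\rfloor/M^6\to\infty$. So every sequence of criteria of order $k_n$ fails on them.

If $k_n^2=o(\log M_n)$, the same argument, with $k_n^2$ in place of $k_n$ in the last display and part B in place of part A, proves the final statement. □
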